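# The Sum Capacity of the Gaussian MAC with Correlated States: Sufficient Conditions for the Optimality of Random Binning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian multiple access channel (MAC) with two correlated Gaussian interferences, each known non-causally to one encoder. We give a sufficient condition under which the random binning region of Philosof, Zamir and Erez, with Gaussian auxiliaries, attains the sum capacity exactly. For equal powers $P$, equal interference variances $Q$ and correlation coefficient $0\le\rho<1$, the condition holds at every noise level whenever $Q(1-\rho)\le P/220$, however large $Q$ is. For independent interferences and arbitrary powers, it holds when each variance is at most $1/55$ of the power of the user who knows it. These results extend the sum-rate part of Gel'fand and Pinsker's theorem on a common interference to encoders whose state information differs.

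## I. The Problem Setup

The channel is

$$Y=X_1+X_2+S_1+S_2+Z. \tag{1}$$

The state $S=(S_1,S_2)$ is zero-mean Gaussian with a nonsingular covariance matrix $K$, variances $Q_1,Q_2$ and correlation coefficient $\rho$. The noise $Z\sim\mathcal N(0,N)$, $N>0$, is independent of $S$. Both are i.i.d. in time. Bold letters denote $n$-sequences, and logarithms are natural.

The messages $M_1,M_2$ are independent and uniform, with rates $R_1,R_2$. Encoder $k$ sends $\mathbf X_k=\phi_k(M_k,\mathbf S_k)$, subject to $\sum_iEX_{k,i}^2\le nP_k$. The decoder sees only $\mathbf Y$. The sum capacity $C_{\rm sum}$ is the supremum of $R_1+R_2$ over the rate pairs achievable with vanishing average error probability.

A *Gaussian scheme* is specified by $a,\alpha\in\mathbb R^2$ such that $p_k\triangleq P_k-(1-a_k)^2Q_k>0$. It uses

$$X_k=X_k'+(a_k-1)S_k,\qquad U_k=X_k'+\alpha_kS_k,$$

where the $X_k'\sim\mathcal N(0,p_k)$ are independent of each other and of $(S,Z)$. This is Costa's auxiliary [2] combined with partial state cancellation, as in [3]. We write $\varepsilon=a-\alpha$ and $\gamma_k=\alpha_k/p_k$.

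The inner bound of [1] carries over to (1) by the usual quantization of the alphabets [4]. It says that all non-negative rates with $R_1\le I_1$, $R_2\le I_2$ and $R_1+R_2\le R(a,\alpha)$ are achievable, where

$$I_k=h(X_k')-h(U_k|U_{3-k},Y),$$

$$R(a,\alpha)=I(U_1,U_2;Y)-I(U_1,U_2;S)=h(X_1',X_2')-h(U_1,U_2|Y). \tag{2}$$

We always have $I_1+I_2\ge R$. Hence $C_{\rm sum}\ge R(a,\alpha)$ whenever $I_1,I_2>0$. Since $R=h(Y)-h(Z)-I(S;U_1,U_2,Y)$,

$$R(a,\alpha)=\frac12\log\frac{p_1+p_2+a^TKa+N}{N\det(I+K\Gamma)},\qquad \Gamma=\operatorname{diag}\Big(\frac{\alpha_1^2}{p_1},\frac{\alpha_2^2}{p_2}\Big)+\frac{\varepsilon\varepsilon^T}{N}. \tag{3}$$

Linear and lattice codes can beat random binning when the encoders know different states [5], [6]. We ask when no code can beat (3).

## II. Main Result

Let $S_0$ be a zero-mean variable such that $(S_0,S_1,S_2,Z)$ is Gaussian, has a nonsingular covariance matrix, and is independent of $(X_1',X_2')$. We say that $S_0$ is *matched* to a scheme if

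$$S_1\leftrightarrow S_0\leftrightarrow S_2\qquad\text{and}\qquad (U_1,U_2)\leftrightarrow Y\leftrightarrow S_0.$$

For such an $S_0$, let

$$\sigma^2=\operatorname{Var}(Y|S_0),\qquad \tau^2=\operatorname{Var}(Y|U_1,U_2,S_0).$$

Let $\ell_k$ be the squared correlation coefficient of $S_k$ and $Y$ given $(U_1,U_2,S_0)$, and let $\ell=\ell_1+\ell_2$.

**Theorem 1.** *Let $(a,\alpha)$ be a stationary point of $R$ that has a matched variable $S_0$ with*

$$\ell\le\frac1{200},\qquad \ell_k\,\frac{\sigma^2+2\tau^2}{\tau^2}\le\frac1{16},\quad k=1,2. \tag{4}$$

*Then $C_{\rm sum}=R(a,\alpha)$.*

Section III turns these hypotheses into explicit conditions on the channel. The theorem concerns only the sum capacity, and its constants are not optimized.

For $\rho=0$, an independent $S_0$ is matched. For $\rho>0$ and $\alpha_1\alpha_2\ne0$, put

$$\zeta=(1/\gamma_1,1/\gamma_2)^T,\quad g=a+K^{-1}\zeta,\quad c=1-\frac{\varepsilon^T\zeta}{N},\quad \kappa=-(K^{-1})_{12}>0.$$

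A matched variable exists if

$$v_0\triangleq g_1g_2/\kappa>c^2N. \tag{5}$$

Indeed, take $S_0=g^TS+cZ+Z_0$ with an independent $Z_0\sim\mathcal N(0,v_0-c^2N)$. The covariance of $S_0-Y$ with $U_k$ is $\alpha_k\zeta_k-p_k=0$. Its covariance with $Y$ is $a^T\zeta-p_1-p_2-\varepsilon^T\zeta=0$. This gives the second Markov chain. The first holds because the precision matrix of $S$ given $S_0$ is $K^{-1}+gg^T/v_0$, which is diagonal.

The converse reveals $S_0$ to the decoder. A hidden variable that makes the encoders conditionally independent is used in source coding [7]. A genie that is correlated with the noise and useless for Gaussian inputs is used for interference channels [8]. After this reduction two private states remain, and we must still rule out any gain from aligning the two codebooks. Lemma 2 does this. As in [9], [10], it exploits the fact that a good code has a nearly Gaussian output.

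For random vectors we write $\langle\mathbf A,\mathbf B\rangle=E\mathbf A^T\mathbf B$ and $\|\mathbf A\|^2=\langle\mathbf A,\mathbf A\rangle$. The conditional divergence of a $d$-dimensional vector from the standard Gaussian law is

$$D(\mathbf A|B)=\tfrac d2\log2\pi+\tfrac12\|\mathbf A\|^2-h(\mathbf A|B)=D(\mathbf A)+I(\mathbf A;B).$$

Non-negativity of the divergence of $\mathbf A-E[\mathbf A|B]$ gives

$$\|E[\mathbf A|B]\|^2\le2D(\mathbf A|B). \tag{6}$$

We also use the following derivative formula [11], [12]. If $\mathbf A$ has finite second moment, $\mathbf G$ is independent standard Gaussian, and the matrix $H$ depends smoothly on a parameter, then

$$\frac{d}{d\lambda}I(\mathbf A;H\mathbf A+\mathbf G)=\big\langle\dot H(\mathbf A-\hat{\mathbf A}),H(\mathbf A-\hat{\mathbf A})\big\rangle,\qquad \hat{\mathbf A}=E[\mathbf A|H\mathbf A+\mathbf G]. \tag{7}$$

**Lemma 1.** *Let $M,\mathbf W,\boldsymbol\eta_0,\boldsymbol\eta_1$ be independent, where $M$ is finite-valued, $\mathbf W$ and $\boldsymbol\eta_0$ are nondegenerate Gaussian, and $\boldsymbol\eta_1$ is square-integrable. Let $\mathbf U$ be a square-integrable function of $(M,\mathbf W)$, and let $\mathbf T=\mathbf U+\boldsymbol\eta_0$ and $\mathbf F=\mathbf T+\boldsymbol\eta_1$. Suppose that $\boldsymbol\eta=\boldsymbol\eta_0+\boldsymbol\eta_1$ satisfies*

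$$\|E[\boldsymbol\eta|A]\|^2\le2v\,\big(I(\boldsymbol\eta;A)+D_0\big) \tag{8}$$

*for every $A$ jointly distributed with it. Let $4b^2v<1$ and $\delta=D(\mathbf W-bE[\mathbf U|M,\mathbf T]\,|\,M,\mathbf T)$. Then*

$$I(\mathbf W;\mathbf T|M)-I(\mathbf W;\mathbf F|M)\le D_0+\frac{1-2b^2v}{1-4b^2v}\,\delta.$$

*Proof.* Let $\hat{\mathbf U}=E[\mathbf U|M,\mathbf T]$ and $\hat{\mathbf U}_F=E[\mathbf U|M,\mathbf F]$. Put

$$m_F=\|\mathbf U-\hat{\mathbf U}_F\|^2,\qquad \delta_F=D(\mathbf W-b\hat{\mathbf U}_F|M,\mathbf F).$$

Draw $\mathbf W'$ from the law of $\mathbf W$ given $(M,\mathbf F)$, conditionally independently of $\mathbf W$. Let $\mathbf U'$ be the corresponding value of $\mathbf U$, and let $\boldsymbol\eta'=\mathbf F-\mathbf U'$. Then $\mathbf U'-\mathbf U=\boldsymbol\eta-\boldsymbol\eta'$ has squared norm $2m_F$. By exchangeability, $\langle\mathbf U'-\mathbf U,\boldsymbol\eta\rangle=m_F$. With $A=(M,\mathbf W,\mathbf W')$, the Cauchy–Schwarz inequality and (8) give

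$$m_F\le2\|E[\boldsymbol\eta|A]\|^2\le4v\big(I(\boldsymbol\eta;A)+D_0\big).$$

Since $\boldsymbol\eta$ is independent of $(M,\mathbf W)$,

$$\begin{aligned}
I(\boldsymbol\eta;A)&=h(\mathbf W'|M,\mathbf W)-h(\mathbf W|M,\mathbf F)\\
&\le\tfrac n2\log2\pi+\tfrac12\|\mathbf W'-b\mathbf U\|^2-h(\mathbf W|M,\mathbf F)=\delta_F+\tfrac12b^2m_F,
\end{aligned}$$

where the last step uses $E[\mathbf U|M,\mathbf F,\mathbf W']=\hat{\mathbf U}_F$. Hence

$$\delta_F+D_0\ge\Big(\frac1{4v}-\frac{b^2}2\Big)m_F. \tag{9}$$

As $\mathbf F$ is a degraded version of $\mathbf T$, we have $\|\hat{\mathbf U}-\hat{\mathbf U}_F\|^2\le m_F$. For the same reason, (6) gives

$$|\langle\mathbf W-b\hat{\mathbf U},\hat{\mathbf U}-\hat{\mathbf U}_F\rangle|\le\sqrt{2\delta m_F}.$$

Therefore

$$\begin{aligned}
I(\mathbf W;\mathbf T|M)-I(\mathbf W;\mathbf F|M)&=\delta-\delta_F+\tfrac12\|\mathbf W-b\hat{\mathbf U}_F\|^2-\tfrac12\|\mathbf W-b\hat{\mathbf U}\|^2\\
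&\le\delta-\delta_F+|b|\sqrt{2\delta m_F}+\tfrac12b^2m_F\\
&\le\delta+D_0+|b|\sqrt{2\delta m_F}-\frac{1-4b^2v}{4v}m_F,
\end{aligned}$$

where the last line follows from (9). Maximizing over $m_F$ completes the proof. □

**Lemma 2.** *Let $\sigma,\tau>0$, $b_k\in\mathbb R$ and $0<w_k\le2$. Put $e_k=\tau^2b_k$ and $\ell_k=\tau^2b_k^2$, and assume (4). Let $M_1,M_2$ (finite-valued), $\mathbf W_k\sim\mathcal N(0,w_kI)$ and $\mathbf Z'\sim\mathcal N(0,\tau^2(1-\ell)I)$ be mutually independent. Let $\mathbf V_k$ be any zero-mean square-integrable function of $(M_k,\mathbf W_k)$, and define $\mathbf U_k,\boldsymbol\omega_k$ by*

$$\mathbf V_k=\mathbf U_k+e_k\boldsymbol\omega_k,\qquad \mathbf W_k=b_k\mathbf U_k+\boldsymbol\omega_k. \tag{10}$$

*Then, with $M=(M_1,M_2)$, $\mathbf U=\mathbf U_1+\mathbf U_2$ and $\mathbf Y=\mathbf V_1+\mathbf V_2+\mathbf Z'$,*

$$I(M;\mathbf Y)\le\frac n2\log\frac{\sigma^2}{\tau^2w_1w_2}+\frac12\left[\frac{\|\mathbf Y\|^2}{\sigma^2}-\frac{\|\mathbf Y-\mathbf U\|^2}{\tau^2}+\|\boldsymbol\omega_1\|^2+\|\boldsymbol\omega_2\|^2-2n\right]. \tag{11}$$

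*Proof.* Solving (10) gives

$$\mathbf U_k=\frac{\mathbf V_k-e_k\mathbf W_k}{1-\ell_k},\qquad \boldsymbol\omega_k=\frac{\mathbf W_k-b_k\mathbf V_k}{1-\ell_k}.$$

Let $D_Y=D(\mathbf Y/\sigma)$. Let $\mathbf T_k$ be $\mathbf U_k$ plus independent white Gaussian noise of variance $4\tau^2/3$. Define

$$\hat{\mathbf U}_k=E[\mathbf U_k|M_k,\mathbf T_k],\qquad \mathbf j_k=\mathbf U_k-\hat{\mathbf U}_k,\qquad m_k=\|\mathbf j_k\|^2,$$

$$\hat{\boldsymbol\omega}_k=\mathbf W_k-b_k\hat{\mathbf U}_k=\boldsymbol\omega_k+b_k\mathbf j_k,\qquad \delta_k=D(\hat{\boldsymbol\omega}_k|M_k,\mathbf T_k).$$

We write $\hat{\mathbf U},\mathbf j,m,\delta$ for the sums over $k$. Note that $\|\mathbf j\|^2=m$. With $L_k=\frac n2\log w_k-\frac12(\|\boldsymbol\omega_k\|^2-n)$, the definition of $\delta_k$ gives

$$I(\mathbf W_k;\mathbf T_k|M_k)=L_k+\delta_k-b_k\langle\mathbf j_k,\boldsymbol\omega_k\rangle-\tfrac12b_k^2m_k. \tag{12}$$

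*Step 1: the estimation error.* Apply Lemma 1 to user $k$, with $b=b_k$ and with Gaussian $\boldsymbol\eta$ of total variance $v=10\tau^2$. By (6) we may take $D_0=0$. Since $b_k^2v\le1/20$, the loss of information is at most $\frac98\delta_k$.

By (7), the same loss is half the integral of the minimum mean-square error over signal-to-noise ratios from $1/(10\tau^2)$ to $3/(4\tau^2)$. It is therefore at least $13m_k/(40\tau^2)$. Hence

$$m\le3.5\,\tau^2\delta. \tag{13}$$

*Step 2: a channel without the terms $\boldsymbol\omega_k$.* Let $\mathbf F=\mathbf U+\boldsymbol\eta_0$, where $\boldsymbol\eta_0$ is independent white Gaussian noise of variance $4\tau^2/3$. For user 1 the noise is $\boldsymbol\eta=\boldsymbol\eta_0+\mathbf U_2$. We verify (8) with $D_0=D_Y$.

Given $A$, we may assume that $(M_2,\mathbf W_2,\boldsymbol\eta_0)\leftrightarrow\boldsymbol\eta\leftrightarrow A$. Put $i_1=I(M_2,\mathbf W_2;A)$ and $i_2=I(\boldsymbol\eta_0;A)$. By independence, $i_1+i_2\le I(\boldsymbol\eta;A)$. Adding an independent copy of $\mathbf V_1+\mathbf Z'$ to $\mathbf V_2$ produces a vector with the law of $\mathbf Y$, and does not change the conditional mean given $A$. So (6) yields

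$$\|E[\mathbf V_2|A]\|^2\le2\sigma^2(i_1+D_Y),\quad \|E[\mathbf W_2|A]\|^2\le2w_2i_1,\quad \|E[\boldsymbol\eta_0|A]\|^2\le\tfrac83\tau^2i_2.$$

Since $e_2^2w_2\le\tau^2/100$, the Cauchy–Schwarz inequality gives (8) with

$$v=\frac{(\sigma+\tau/10)^2}{(1-\ell)^2}+\frac43\tau^2\le\frac{16}{15}(\sigma^2+2\tau^2).$$

Here we used $(\sigma+\tau/10)^2\le1.05\sigma^2+0.21\tau^2$. The same argument applies to user 2. By (4), $b_k^2v\le1/15$, so Lemma 1 gives

$$I(\mathbf W_k;\mathbf F|M_k)\ge I(\mathbf W_k;\mathbf T_k|M_k)-D_Y-\tfrac{13}{11}\delta_k.$$

By the chain rule and independence,

$$I(\mathbf W_1,\mathbf W_2;\mathbf F|M)\ge I(\mathbf W_1;\mathbf F|M_1)+I(\mathbf W_2;\mathbf T_2|M_2),$$

and likewise with the users exchanged. Averaging the two bounds and using (12), we obtain

$$I(\mathbf W_1,\mathbf W_2;\mathbf F|M)\ge L_1+L_2-D_Y+\tfrac9{22}\delta-\sum_k\Big(b_k\langle\mathbf j_k,\boldsymbol\omega_k\rangle+\tfrac12b_k^2m_k\Big). \tag{14}$$

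*Step 3: interpolation from $\mathbf F$ to $\mathbf Y$.* Let $B=b_1^2+b_2^2=\ell/\tau^2$ and $\boldsymbol\xi=b_1\boldsymbol\omega_1+b_2\boldsymbol\omega_2$. Let $\mathbf G$ be standard Gaussian and independent of all the above. For $0\le\lambda\le1$, put

$$x=\frac{\sqrt{3+\lambda}}{2\tau},\qquad y=\frac\lambda x,\qquad z=\sqrt{1-By^2}\ge\sqrt{1-\ell},$$

$$\boldsymbol\nu=y\boldsymbol\xi+z\mathbf G,\qquad \mathbf Y_\lambda=x\mathbf U+\boldsymbol\nu,\qquad J(\lambda)=h(\mathbf Y_\lambda|M)-\tfrac n2\log2\pi-\tfrac12\|\boldsymbol\nu\|^2.$$

Then $J(0)$ is the left side of (14), and

$$J(1)=h(\mathbf Y|M)-\frac n2\log2\pi\tau^2-\frac{\|\mathbf Y-\mathbf U\|^2}{2\tau^2}. \tag{15}$$

Define

$$\mathbf r=E[\mathbf G|\mathbf Y_\lambda,M]/z,\qquad \boldsymbol\psi=\boldsymbol\xi-\frac{By}z\mathbf G,\qquad \mathbf f=\frac{\mathbf r-\boldsymbol\nu}x.$$

We have $\dot{\boldsymbol\nu}=\dot y\boldsymbol\psi$ and $\boldsymbol\nu-y\boldsymbol\psi=\mathbf G/z$. Also $\langle\mathbf r,\mathbf Y_\lambda\rangle=n$ and $\langle\mathbf r,\mathbf r-\mathbf G/z\rangle=0$. Consequently,

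$$x\langle\mathbf r,\mathbf U\rangle=n-\langle\mathbf r,\boldsymbol\nu\rangle=\langle\mathbf r-\boldsymbol\nu,\mathbf r-\mathbf G/z\rangle=x^2\|\mathbf f\|^2+xy\langle\mathbf f,\boldsymbol\psi\rangle.$$

Formula (7), applied to $\mathbf Y_\lambda/z$ with input $(\mathbf U,\boldsymbol\xi)$, gives $\frac d{d\lambda}h(\mathbf Y_\lambda|M)=\langle\mathbf r,\dot{\mathbf Y}_\lambda\rangle$. Using $x\dot x=1/(8\tau^2)$ and $\dot xy+x\dot y=1$, we find

$$J'(\lambda)=\dot x\langle\mathbf r,\mathbf U\rangle+x\dot y\langle\mathbf f,\boldsymbol\psi\rangle=\frac{\|\mathbf f\|^2}{8\tau^2}+\langle\mathbf f,\boldsymbol\psi\rangle. \tag{16}$$

*Step 4: the cross term.* Let $\mathcal T=(M,\mathbf T_1,\mathbf T_2)$ and $\theta=\|E[\boldsymbol\psi|\mathbf Y_\lambda,\mathcal T]\|$. The vector

$$\mathbf f-\mathbf j=\hat{\mathbf U}+(\mathbf r-\mathbf Y_\lambda)/x$$

is a function of $(\mathbf Y_\lambda,\mathcal T)$. Independence of the users gives $\langle\mathbf j,\boldsymbol\psi\rangle=\sum_kb_k\langle\mathbf j_k,\boldsymbol\omega_k\rangle$. Hence

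$$\langle\mathbf f,\boldsymbol\psi\rangle\ge\sum_kb_k\langle\mathbf j_k,\boldsymbol\omega_k\rangle-\theta\big(\|\mathbf f\|+\sqrt m\big).$$

Substituting in (16) and minimizing over $\|\mathbf f\|$,

$$J'(\lambda)\ge\sum_kb_k\langle\mathbf j_k,\boldsymbol\omega_k\rangle-2\tau^2\theta^2-\theta\sqrt m. \tag{17}$$

If $B=0$ then $\theta=0$. Otherwise, set

$$\hat{\boldsymbol\xi}=\sum_kb_k\hat{\boldsymbol\omega}_k,\qquad \hat{\mathbf G}=\mathbf G+\frac1z\sum_k(x-yb_k^2)\mathbf j_k,\qquad \hat{\boldsymbol\psi}=\hat{\boldsymbol\xi}-\frac{By}z\hat{\mathbf G}.$$

Direct substitution shows that

$$\mathbf Y_\lambda-x\hat{\mathbf U}=y\hat{\boldsymbol\xi}+z\hat{\mathbf G},\qquad \hat{\boldsymbol\psi}-\boldsymbol\psi=\frac1{z^2}\sum_k(b_k^2-\lambda B)\mathbf j_k. \tag{18}$$

Given $\mathcal T$, the vectors $\hat{\boldsymbol\omega}_1,\hat{\boldsymbol\omega}_2$ are independent, and they determine $\mathbf j_1,\mathbf j_2$. Since $0\le x-yb_k^2\le1/\tau$, the chain rule gives

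$$D(\hat{\boldsymbol\omega}_1,\hat{\boldsymbol\omega}_2,\hat{\mathbf G}\,|\,\mathcal T)\le\delta+\frac m{2\tau^2z^2}.$$

If this triple were standard Gaussian, $\hat{\boldsymbol\psi}$ would have variance $B/z^2$ per coordinate and would be independent of $y\hat{\boldsymbol\xi}+z\hat{\mathbf G}$. Data processing, the chain rule and (6) therefore imply

$$\|E[\hat{\boldsymbol\psi}|\mathbf Y_\lambda,\mathcal T]\|^2\le\frac B{z^2}\Big(2\delta+\frac m{\tau^2z^2}\Big).$$

Together with (18), (13) and $\ell\le1/200$, this gives

$$\theta\le\frac{\sqrt{B(2\delta+m/\tau^2)}+B\sqrt m}{1-\ell}\le\frac{\sqrt{5.5}+\sqrt{3.5\ell}}{1-\ell}\sqrt{B\delta}\le2.5\sqrt{B\delta}.$$

*Step 5: conclusion.* Integrate (17) and add (14). The terms $b_k\langle\mathbf j_k,\boldsymbol\omega_k\rangle$ cancel, leaving

$$J(1)\ge L_1+L_2-D_Y+\Big(\tfrac9{22}-1.75\ell-12.5\ell-2.5\sqrt{3.5\ell}\Big)\delta.$$

The three subtracted terms total less than $0.403$, while $9/22>0.409$. Thus $J(1)\ge L_1+L_2-D_Y$. Combining this with (15) and

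$$h(\mathbf Y)=\frac n2\log2\pi\sigma^2+\frac{\|\mathbf Y\|^2}{2\sigma^2}-D_Y$$

proves (11). □

*Proof of Theorem 1.*

*Reduction to independent states.* Let

$$q_k=\operatorname{Var}(S_k|S_0),\qquad s_k^2=\operatorname{Var}(S_k|U_k,S_0)=\frac{q_kp_k}{p_k+\alpha_k^2q_k},$$

$$W_k=\frac{S_k-E[S_k|S_0]}{s_k},\qquad Z'=Z-E[Z|S_0,S_1,S_2].$$

The variables $S_0,W_1,W_2,Z'$ are independent. We have $\operatorname{Var}W_k=w_k\triangleq q_k/s_k^2$ and $\operatorname{Var}Z'=N'\in(0,N]$. For some constants $d_0,d_1,d_2$,

$$S_1+S_2+Z=d_0S_0+d_1W_1+d_2W_2+Z'.$$

Hence, for a Gaussian scheme and also for an arbitrary block code,

$$\bar Y\triangleq Y-E[Y|S_0]=V_1+V_2+Z',\qquad V_k=X_k-E[X_k|S_0]+d_kW_k. \tag{19}$$

For a block code, the conditioning is on the whole sequence $\mathbf S_0$.

*Consequences of stationarity.* For the given scheme, let

$$U_k^\circ=X_k'+\alpha_ks_kW_k,\qquad e_k=(\varepsilon_k-1)s_k+d_k.$$

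Then $V_k=U_k^\circ+e_kW_k$. The variable $\omega_k=W_k-\gamma_ks_kU_k^\circ$ has unit variance and is independent of $U_k^\circ$. Also,

$$\bar Y=\sum_k(1+e_k\gamma_ks_k)U_k^\circ+\nu,\qquad \nu=e_1\omega_1+e_2\omega_2+Z'.$$

It follows that $\tau^2=\operatorname{Var}\nu$, $\ell_k=e_k^2/\tau^2$ and $N'=\tau^2(1-\ell)$. Put $b_k=e_k/\tau^2$.

Keep the law of $(S_0,S,Z)$ fixed, and consider the following function of the scheme:

$$\tilde R=R+I(U_1,U_2;S_0|Y)=h(X_1',X_2')-h(U_1^\circ,U_2^\circ|\bar Y).$$

The added term is smooth, non-negative, and zero at the given scheme. So $\tilde R$ is stationary there as well.

Changing $\alpha_k$ adds a multiple of $W_k$ to $U_k^\circ$. The resulting derivative of $\log\det\operatorname{Cov}(U_1^\circ,U_2^\circ,\bar Y)$ is a nonzero multiple of the coefficient of $U_k^\circ$ in the regression of $W_k$ on $(U_1^\circ,U_2^\circ,\bar Y)$. That regression is $\gamma_ks_kU_k^\circ+b_k\nu$. Hence $\gamma_ks_k=b_k(1+e_k\gamma_ks_k)$, that is,

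$$b_k=(1-\ell_k)\gamma_ks_k. \tag{20}$$

Therefore $\bar U_k=U_k^\circ/(1-\ell_k)$ and $\omega_k$ satisfy the relations (10). With $u_k=\operatorname{Var}\bar U_k\ge p_k$, we have

$$\sigma^2=u_1+u_2+\tau^2,\qquad w_k=1+b_k^2u_k,\qquad R=\tilde R=\frac12\log\frac{\sigma^2}{\tau^2w_1w_2}. \tag{21}$$

In particular, $w_k\le2$ by (4).

*Achievability.* Because $S_0$ is matched, conditioning on it does not change $I_k$. Thus

$$I_k=\frac12\log\frac{1+u_k/\tau^2}{1+b_k^2u_k}>0,$$

and $C_{\rm sum}\ge R(a,\alpha)$.

*Converse.* Take any code, and generate $\mathbf S_0$ memorylessly along with the states and the noise. By Fano's inequality,

$$n(R_1+R_2)-o(n)\le I(M;\mathbf Y)\le I(M;\bar{\mathbf Y}|\mathbf S_0).$$

By (19), Lemma 2 applies for almost every value of $\mathbf S_0$. We average (11) over $\mathbf S_0$. The cross moments between the users vanish, so the bracket in (11) becomes a constant plus

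$$\sum_k\Big(A_k\|\mathbf V_k\|^2-2\gamma_ks_k\langle\mathbf V_k,\mathbf W_k\rangle\Big),\qquad A_k=\frac1{\sigma^2}+\frac{b_k^2}{1-\ell_k}>0. \tag{22}$$

Let $\chi_k=\langle\mathbf X_k,\mathbf S_k\rangle/(nQ_k)$. Since $\mathbf X_k$ depends only on $(M_k,\mathbf S_k)$, Gaussian regression on $\mathbf S_k$ gives

$$\langle\mathbf X_k,\mathbf W_k\rangle=n\chi_kq_k/s_k,\qquad \langle\mathbf X_k,E[\mathbf S_k|\mathbf S_0]\rangle=n\chi_k(Q_k-q_k).$$

The second identity implies $\|E[\mathbf X_k|\mathbf S_0]\|^2\ge n\chi_k^2(Q_k-q_k)$. Hence

$$\begin{aligned}
\tfrac1n\langle\mathbf V_k,\mathbf W_k\rangle&=\chi_kq_k/s_k+d_kw_k,\\
\tfrac1n\|\mathbf V_k\|^2&\le P_k-\chi_k^2(Q_k-q_k)+2d_k\chi_kq_k/s_k+d_k^2w_k.
\end{aligned} \tag{23}$$

Substituting (23), we get $I(M;\mathbf Y)\le n\Phi(\chi_1,\chi_2)$, where $\Phi$ is a concave polynomial of degree at most two that does not depend on the code.

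It remains to maximize $\Phi$. Consider the Gaussian schemes with $a_k=1+\chi_k$ and with $\varepsilon$ held fixed. They meet (23) with equality. Their variables $\bar U_k$, defined by (10), remain proportional to $U_k^\circ$. Thus

$$\tilde R=\frac12\log\frac{\operatorname{Var}(\bar Y)\operatorname{Var}(W_1|\bar U_1)\operatorname{Var}(W_2|\bar U_2)}{w_1w_2\operatorname{Var}(\bar Y|\bar U_1,\bar U_2)}.$$

The inequalities

$$\operatorname{Var}(W_k|\bar U_k)\le E\omega_k^2,\qquad \operatorname{Var}(\bar Y|\bar U_1,\bar U_2)\le E(\bar Y-\bar U_1-\bar U_2)^2$$

are equalities at the given scheme, so their two sides have equal gradients there. Comparison with (11) shows that $\Phi=\tilde R$ and $\nabla\Phi=\nabla\tilde R=0$ at this point. By concavity, $\Phi\le R(a,\alpha)$ everywhere. □

## III. Special Cases

We apply Theorem 1 to two families of channels, and then show that restrictions of this kind are needed.

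Both applications use the following observation. Regard $p_1,p_2$ as free variables. By (3), $R$ increases with each $p_k$. Multiplying $(a,\alpha)$ by a number in $[-1,1]$ cannot decrease $R$, since in (2) this amounts to conditioning on an independent Gaussian component of $S$. When $\rho=0$, the same holds for each $(a_k,\alpha_k)$ separately. Replacing $a_k$ by $\min\{|a_k|,1\}$ does not decrease $p_k$. So, when maximizing over symmetric schemes, or over all schemes with $\rho=0$, we may assume $0\le a_k\le1$.

### I. Symmetric correlated states

Let $P_1=P_2=P$ and $Q_1=Q_2=Q$, and put $Q_\pm=Q(1\pm\rho)$.

**Theorem 2.** *In the symmetric channel, suppose that $0\le\rho<1$ and*

$$Q(1-\rho)\le\frac{(2P+N)^2}{\max\{150P,\;1700N\}}. \tag{24}$$

*Then*

$$C_{\rm sum}=\max_{a,\alpha}\ \frac12\log\frac{p^2\,(2p+2a^2Q_++N)}{(p+\alpha^2Q_-)\big[2pQ_+(a-\alpha)^2+N(p+\alpha^2Q_+)\big]}, \tag{25}$$

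*where the maximum is over real $a,\alpha$ with $p=P-(1-a)^2Q>0$. Condition (24) holds for every $N$ if $Q(1-\rho)\le P/220$, and for $N\le P/12$ if $Q(1-\rho)\le P/40$.*

*Proof.* The expression in (25) is (3) for a symmetric scheme. We drop the user index.

*Location of a maximizer.* The inequality $Npa^2\le(p+N/2)(2p\varepsilon^2+N\alpha^2)$ gives

$$R\le\tfrac12\log(1+2p/N)-\tfrac12\log(1+\alpha^2Q_-/p).$$

Let $\beta=4PQ_-/(2P+N)^2\le2/75$. The choice $a=1$, $\alpha=2P/(2P+N)$ has rate $\frac12\log\frac{1+2P/N}{1+\beta}$, which is positive by (24). So the maximum is attained at a point with $p>0$ and $0\le a\le1$, and there

$$\frac{\alpha^2Q_-}p\le\beta,\qquad \frac{2P+N}{2p+N}\le1+\beta. \tag{26}$$

By symmetry, this point is stationary in all four variables of (3).

Put $s^2=pQ_-/(p+\alpha^2Q_-)$. Stationarity in $\alpha$ reads

$$\frac{2\varepsilon}N-\gamma=\gamma s^2\Big(\frac1{Q_+}+\alpha\gamma+\frac{2\varepsilon^2}N\Big). \tag{27}$$

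Thus $\varepsilon$ has the sign of $\gamma$. If $\gamma=0$ then $a=\alpha=0$, where $\partial R/\partial a>0$. Hence $\gamma>0$ and $N\gamma/2\le\varepsilon\le1$. Since $p\gamma+\varepsilon=a\le1$, we obtain from (24) and (26)

$$\gamma\le\frac{2(1+\beta)}{2P+N},\qquad \mu\triangleq s^2\gamma\varepsilon\le2(1+\beta)\Big(\frac2{150}+\frac1{1700}\Big)<0.03. \tag{28}$$

*The matched variable.* Let $\rho>0$. In (5) we have

$$g_1=g_2=g=a+\frac1{\gamma Q_+},\qquad c=1-\frac{2\varepsilon}{N\gamma},\qquad \kappa=\frac{\rho Q}{Q_+Q_-}\le\frac1{2s^2}.$$

Equation (27) becomes $c(1-\mu)=-s^2\gamma g$. Therefore

$$\frac{c^2N}{v_0}=\frac{N\kappa s^4\gamma^2}{(1-\mu)^2}\le\frac\mu{(1-\mu)^2}<1,$$

and a matched $S_0$ exists. For it, $q_k=Q_-$ and $s_k=s$. Since $E[Z|S_0,S]=(cN/v_0)(S_0-gS_1-gS_2)$,

$$\frac{e_k}s=\varepsilon-\frac{cNg}{v_0}=\varepsilon+\frac{N\kappa s^2\gamma}{1-\mu}\le\varepsilon+\frac\varepsilon{1-\mu}.$$

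For $\rho=0$ we take an independent $S_0$. Then $e_k/s=\varepsilon$, and the same bound holds.

*Verification of (4).* By (20) and (28), $\ell_k=e_kb_k\le\mu+\mu/(1-\mu)$, so $\ell<1/2$. Moreover,

$$\ell(1-\ell)=2N'b_k^2\le2N\gamma^2Q_-\le\frac{8(1+\beta)^2}{1700}<\frac1{200}\cdot\frac{199}{200}.$$

Hence $\ell<1/200$. Finally, (21) and (26) give

$$b_k^2(\sigma^2+2\tau^2)=2(w_k-1)+3\ell_k\le2\beta+\frac3{400}<\frac1{16}.$$

Theorem 1 now yields (25). The last assertion follows from $(2P+N)^2\ge\max\{4P^2,8PN\}$. □

At $\rho=1$, formula (25) reduces to $\frac12\log(1+2P/N)$, the value found by Gel'fand and Pinsker [13] for a common interference.

Theorem 2 also covers a single Gaussian interference that two encoders of power $P$ observe through independent Gaussian noises of variance $N_o$. Its conditional mean given both observations is $S_1+S_2$, where $S_k$ is observation $k$ times a factor of at most $1/2$. The remainder is independent of the observations and joins the channel noise. Then $Q_-\le N_o/4$. So (25) is the sum capacity whenever $N_o\le P/55$, for every interference power and every noise level.

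### II. Independent or weakly correlated states, arbitrary powers

**Theorem 3.** *If $\rho=0$ and $Q_k\le P_k/55$ for $k=1,2$, then $C_{\rm sum}=\max_{a,\alpha}R(a,\alpha)$ for every $N$. The same holds for $0\le\rho<\rho_0$, for some $\rho_0>0$ that depends on the other parameters.*

*Proof.* Let $\rho=0$. On $[0,1]^2$ we have $p_k\ge54Q_k$, and $R\to-\infty$ uniformly as $|\alpha|\to\infty$. So a maximizer exists. Every maximizer has $a\in[0,1]^2$, because moving $a_k$ into $[0,1]$ strictly increases $p_k$.

Take an independent $S_0$, so that $q_k=Q_k$ and $d_k=s_k$. The identities (20) and $\nabla\Phi=0$ were derived without using (4). By (22) and (23), the latter reads

$$\gamma_k=A_k=\sigma^{-2}+(1-\ell_k)\gamma_k^2s_k^2.$$

Thus $\gamma_k>0$. By (20), $\varepsilon_k=\tau^2(1-\ell_k)\gamma_k>0$, so $\alpha_k\le1$ and $\gamma_ks_k^2\le Q_k/p_k\le1/54$. It follows that

$$\gamma_k\le\frac{54}{53\sigma^2},\qquad b_k^2\le\gamma_k^2Q_k\le\frac{u_k}{52\sigma^4}.$$

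Since $\sigma^2=u_1+u_2+\tau^2$,

$$\ell\le\frac{\tau^2(u_1+u_2)}{52\sigma^4}\le\frac1{208},\qquad b_k^2(\sigma^2+2\tau^2)\le\frac3{52}.$$

So (4) holds strictly, and Theorem 1 applies.

Now let $\rho\downarrow0$, and let $K_0=\operatorname{diag}(Q_1,Q_2)$. Since $(1-\rho)K_0\preceq K\preceq(1+\rho)K_0$, the function (3) converges uniformly to its value at $\rho=0$. When $a$ lies outside a fixed neighborhood of $[0,1]^2$, the limit function stays a fixed amount below its maximum, because some $p_k$ can be raised by a fixed amount. So maximizers exist for small $\rho$, remain bounded, and accumulate only at maximizers for $\rho=0$.

At those points $g_1,g_2>0$. As $\kappa\to0$, condition (5) holds and $v_0\to\infty$. Along any convergent sequence of maximizers, $\sigma^2,\tau^2,\ell_k$ therefore tend to their values for an independent $S_0$. Hence (4) holds for all small $\rho$. □

When one of the two states is absent, the sum capacity was found by Yang, Liang, Shamai and Poor [10]. For two independent states of finite variance, Wang [14] determined the capacity region to within a constant gap. The exact results of [6] for two independent states concern the limit of infinite variance. We know of no earlier exact sum capacity for (1) with a finite nonsingular $K$.

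### III. States for which Gaussian binning is not optimal

For equal powers, lattice strategies achieve the sum rate $\frac12\log(\frac12+P/N)$ against arbitrary interferences [6]. Comparison with this rate shows that neither the bound on $Q(1-\rho)$ nor the sign of $\rho$ is incidental in Theorem 2.

First, fix $Q_-$ and let $Q\to\infty$. The right side of (25) tends to

$$\max_\alpha\ \frac12\log\frac{2P^2}{(P+\alpha^2Q_-)\big(2P(1-\alpha)^2+N\alpha^2\big)}.$$

As $N\to0$, this equals $\frac12\log\frac{2P^2}{N(P+Q_-)}+o(1)$, which is below the lattice rate if $Q_->P$. So the high-SNR threshold $P/40$ cannot be raised above $P$. We have not determined the exact threshold.

Second, let $\rho<0$ and $Q\ge4P$. Every Gaussian scheme has $|a|^2\ge1/2$ and

$$\det(I+K\Gamma)\ge\operatorname{tr}K\Gamma\ge Q|\alpha|^2/P+Q_+|\varepsilon|^2/N.$$

By (3) and the Cauchy–Schwarz inequality,

$$e^{2R(a,\alpha)}\le2\Big[N+\big(2\sqrt P+\sqrt{2Q_+}\big)^2\Big]\Big(\frac P{NQ}+\frac1{Q_+}\Big).$$

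Fix $Q_+>0$, and let $N\to0$ and $Q\to\infty$ with $NQ$ constant. The rates (3) stay bounded, while the lattice rate diverges. Yet $\operatorname{Var}(S_1|S_2)\le2Q_+$ can be as small as we wish. Thus, in the symmetric channel, two states that nearly determine each other make Gaussian binning optimal when they are positively correlated, and can leave it arbitrarily far from the sum capacity when they are negatively correlated.
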